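# Plug-and-play bounded-error state estimation for linear systems: the exact price of local design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed estimation for discrete-time linear systems made of state-coupled subsystems. Disturbances and admissible errors lie in origin-symmetric polytopes, and data travel from parents to children at one link per step. The *margin* of a plant is the largest extra disturbance, as a fraction of the admissible errors, that some distributed estimator tolerates, even a nonlinear and centrally designed one. We give a test, decided by linear programming, in which each subsystem uses model data from within $r$ links only. If all subsystems pass, we obtain local estimators that respect the error bounds from small initial errors and converge when disturbances are absent. Every plant with margin above $1/(r+1)$ passes, whatever its size, graph and coupling strength. No sound test of radius $r$ has a lower threshold. For $r=1$ the test uses the same data as the small-gain conditions of Riverso, Farina, Scattolini and Ferrari-Trecate and, given enough estimator memory, is strictly less restrictive. The estimators are linear when the error sets are boxes. For general polytopes they may solve linear programs online.

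## 1 Introduction

Large plants are often assembled from subsystems that are added and removed over time, so that no complete model is available at one place. A Distributed State Estimator (DSE) for such a plant should consist of Local State Estimators (LSEs) that are designed, as well as operated, from nearby information. This is known as Plug-and-Play (PnP) design.

Riverso, Farina, Scattolini and Ferrari-Trecate [1] obtained a PnP design of Luenberger LSEs that keep the errors in prescribed sets. Their conditions are sufficient, are of small-gain type, and lead to a nonlinear program. The bounded-error schemes in [2, 3] include a centralized step. Later PnP estimators [4, 5] give sufficient conditions for stability, and convex compositional or localized designs appear in [6, 7]. The loss caused by locality has been bounded for quadratic control [8, 9], and stability has been characterized through local truncations in [10, 11]. To our knowledge, it has not been determined how much is lost when prescribed error bounds must be certified locally.

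We determine this loss exactly, in the worst case over linear time-invariant plants with symmetric polytopic bounds. With $\epsilon^\star$ denoting the margin, the results are the following.

1. A test of radius $r$ yields LSEs that solve the problem posed in [1], also under bounded measurement noise (Proposition 1).
2. The test succeeds whenever $\epsilon^\star>1/(r+1)$. If each disturbance set contains a fixed fraction of the error set, the threshold decays exponentially in $r$ (Proposition 2).
3. Both thresholds are optimal among all tests of radius $r$ (Proposition 3). Protocols that store certificates between plug-in operations can save at most a constant factor in radius (Proposition 5).
4. For $r=1$ and enough memory, the test is implied by the conditions of [1]. It is also necessary for robust estimation when the parents' errors are treated as arbitrary bounded signals (Proposition 4).

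The setting, and the use of the error constraints as assumptions on neighbors, come from [1]. Chebyshev-center estimates and the optimality of linear rules for scalar targets are classical [12, 13]. Slowly varying cutoffs are a known localization tool for band operators [14], and comparing paths with rings is a standard argument in distributed computing [15]. The new step is to apply an optimal cutoff in time to the error trajectories, and to feed the result to an arbitrary estimator.

Section 2 defines the estimator. Section 3 states the main results and the synthesis procedure, and Section 4 treats PnP operations. Examples and conclusions follow in Sections 5 and 6. Proofs are collected in Section 7.

**Notation.** We write $a:b=\{a,\dots,b\}$, $\oplus$ for Minkowski addition and $H^\flat$ for the pseudo-inverse of $H$. For matrices, $\|\cdot\|_\infty$ is the induced norm. Polytopes are bounded, and symmetry is always about the origin. LP stands for linear program.

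## 2 Distributed state estimator with memory

The plant consists of subsystems

$$
\Sigma_i:\qquad x_i^+=\sum_l A_{il}x_l+b_i+d_i,\qquad y_i=C_ix_i+v_i,\qquad i\in 1:M. \tag{1}
$$

The parents of $i$ form the set $\mathcal N_i=\{l\ne i:A_{il}\neq0\}$, and sums such as the one in (1) run over $\mathcal N_i\cup\{i\}$. The input $b_i$ is known. The disturbance $d_i$ and the noise $v_i$ lie in symmetric polytopes $\mathbb D_i$ and $\mathbb V_i$, which may have empty interior. The error $e_i=x_i-\tilde x_i$ must stay in

$$
\mathbb E_i=\{e:|e|_i\le1\},\qquad |e|_i=\|H_ie\|_\infty,
$$

where $H_i$ has full column rank. If $H_i$ is square, as for a box, $\mathbb E_i$ is a *parallelotope*. The model of [1] is the case $b_i=B_iu_i$, $\mathbb D_i=D_i\mathbb W_i$, $\mathbb V_i=\{0\}$, with zonotopic sets.

Let $\ell(j,i)$ be the length of a shortest parent-to-child path from $j$ to $i$, infinite if there is none. Put $\tau_{ji}=\max\{1,\ell(j,i)\}$. A *DSE* is any rule in which $\tilde x_i(t)$, $t\ge1$, is a function of the triples $(y_j(s),b_j(s),\tilde x_j(0))$ with $0\le s\le t-\tau_{ji}$. This is everything that can reach $i$ over the network of [1]. Linearity, finite memory and local design are not required.

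**Problem 1.** Find a DSE and neighborhoods $\mathbb S_i\subseteq\mathbb E_i$ of the origin such that

- **(a)** if $d\equiv0$ and $v\equiv0$, all errors tend to zero from every initial condition;
- **(b)** if $e_i(0)\in\mathbb S_i$ for all $i$, then $e_i(t)\in\mathbb E_i$ for all $i$, all $t\ge0$ and all admissible $d,v$.

The plant is *started at rest* if $x(0)=\tilde x(0)=0$ and $b\equiv0$.

**Definition 1.** The *margin* $\epsilon^\star$ is the supremum of the numbers $\epsilon\ge0$ for which some DSE keeps all errors in their sets when the plant is started at rest, $d_i\in\mathbb D_i\oplus\epsilon\mathbb E_i$ and $v_i\in\mathbb V_i$. It is $-\infty$ if there is no such number.

Since $d_i(0)$ cannot be predicted, $\epsilon^\star\le1$. If a linear DSE with exponentially stable error dynamics keeps the errors in $\theta\mathbb E_i$ for some $\theta<1$, then $\epsilon^\star>0$ by superposition.

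**Definition 2.** For $r\ge1$, the *$r$-view* of $i$ consists of $C_j,\mathbb E_j,\mathbb V_j$ for $\ell(j,i)\le r$, and of $\mathcal N_j,\{A_{jl}\}_l,\mathbb D_j$ for $\ell(j,i)<r$.

In the noise-free case, the $1$-view is the design information used in [1].

Fix a radius $r\geq 1$ and a memory $N\ge1$. The LSE of subsystem $i$ works on the window

$$
\mathcal K_i=\{(j,k):\ell(j,i)\le r,\ \tau_{ji}\le k\le N\},\qquad
\mathcal K_i^\circ=\{(j,k)\in\mathcal K_i:\ell(j,i)<r,\ k<N\},
$$

where $k$ is the age of a sample. Let $\xi$ collect vectors $e_{jk},v_{jk}$ for $(j,k)\in\mathcal K_i$ and $d_{jk}$ for $(j,k)\in\mathcal K_i^\circ\cup\{(i,0)\}$. Let $\mathbb X_i$ be the product polytope given by $e_{jk}\in\mathbb E_j$, $v_{jk}\in\mathbb V_j$, $d_{jk}\in\mathbb D_j$. Define linear maps $F_i\xi=z=(z^y,z^x)$ and $G_i$ by

$$
\begin{aligned}
z^y_{jk}&=C_je_{jk}+v_{jk}, &&(j,k)\in\mathcal K_i,\\
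z^x_{jk}&=e_{jk}-\sum_lA_{jl}e_{l,k+1}-d_{jk}, &&(j,k)\in\mathcal K_i^\circ,\\
G_i\xi&=\sum_lA_{il}e_{l1}+d_{i0}.
\end{aligned} \tag{2}
$$

All error indices in (2) belong to $\mathcal K_i$, because $\ell(l,i)\le\ell(j,i)+1$ for $l\in\mathcal N_j$.

For start-up, all signals are zero at negative times, except $b_j(-1)=\tilde x_j(0)$ and $d_j(-1)=e_j(0)$. Then (1) holds at every integer time.

Along a trajectory, let $\xi_i(t)$ have the entries $e_{jk}=e_j(t-k)$, $v_{jk}=v_j(t-k)$ and $d_{jk}=d_j(t-k-1)$. Introduce the prediction $\pi_j(t)=\sum_lA_{jl}\tilde x_l(t-1)+b_j(t-1)$. By (1), $x_i(t)=\pi_i(t)+G_i\xi_i(t)$, and $z_i(t)=F_i\xi_i(t)$ has the entries

$$
z^y_{jk}=y_j(t-k)-C_j\tilde x_j(t-k),\qquad z^x_{jk}=\pi_j(t-k)-\tilde x_j(t-k).
$$

Hence $z_i(t)$ is available at $i$ if data are relayed over at most $r$ links. For a map $\Phi_i$ to be designed, we use

$$
\tilde x_i(t)=\pi_i(t)+\Phi_i(z_i(t)),\qquad t\ge1, \tag{3}
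$$

which gives the error dynamics

$$
e_i(t)=G_i\xi_i(t)-\Phi_i(F_i\xi_i(t)). \tag{4}
$$

## 3 Localization of LSE design

Put $\mathbb G_i(z)=\{G_i\xi:\xi\in\mathbb X_i,\ F_i\xi=z\}$ and

$$
\rho_i(r,N)=\sup_{z\in F_i\mathbb X_i}\ \min_c\ \max_{g\in\mathbb G_i(z)}|g-c|_i,\qquad
\lambda_i(r,N)=\min_L\ \max_{\xi\in\mathbb X_i}|(G_i-LF_i)\xi|_i. \tag{5}
$$

Both numbers depend only on $N$ and the $r$-view of $i$, and $\rho_i\le\lambda_i$. A superscript $\sigma$ means that every $\mathbb D_j$ is replaced by $\mathbb D_j\oplus\sigma\mathbb E_j$.

**Proposition 1.** Assume $\rho_i(r,N)<1$ for all $i$, where $N$ may depend on $i$.

**(I)** There are $\sigma_i>0$ with $\rho_i^{\sigma_i}<1$. For any such numbers, Problem 1 is solved by LSEs computed from their own $r$-views, with

$$
\mathbb S_j=\mathbb D_j\oplus\Big(\min_{i:\ \ell(j,i)<r}\sigma_i\Big)\mathbb E_j. \tag{6}
$$

Moreover, $\epsilon^\star\ge\min_i\sigma_i$.

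**(II)** If $\lambda_i<1$ for all $i$, the $\sigma_i$ can be chosen so that $\lambda_i^{\sigma_i}<1$. Problem 1 is then solved by (3) with linear maps $\Phi_i$ and the sets (6), and convergence in (a) is exponential. If $\mathbb E_i$ is a parallelotope, then $\lambda_i=\rho_i$.

*Proof.* See Appendix 7.1. $\square$

Our main result is a converse whose threshold involves neither the plant matrices nor the graph. Let $\eta\in[0,1)$ satisfy

$$
\eta\,\mathbb E_j\subseteq\mathbb D_j\quad\text{for all }j. \tag{7}
$$

The value $\eta=0$ is always allowed. Define

$$
\epsilon_r(\eta)=\Big(\sum_{k=1}^{r+1}(1-\eta)^{-k}\Big)^{-1}. \tag{8}
$$

In particular, $\epsilon_r(0)=1/(r+1)$ and $\epsilon_r(\eta)\le(1-\eta)^{r+1}$.

**Proposition 2.** Assume (7), $\epsilon^\star>\epsilon_r(\eta)$ and $N\ge r$. Then, for all $i$,

$$
\rho_i(r,N)\le1-\big(\epsilon^\star-\epsilon_r(\eta)\big)<1.
$$

*Proof.* See Appendix 7.2. $\square$

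A *test of radius $r$* is any deterministic rule that passes or fails each subsystem on the basis of its $r$-view. It may also use $M$ and the labels of the subsystems. It accepts a plant if all subsystems pass. It is *sound* if (b) can be achieved on every plant it accepts.

**Proposition 3.** Let $r\ge1$, $\eta\in[0,1)$ and $0\le\epsilon<\epsilon_r(\eta)$. Suppose a test of radius $r$ accepts every plant satisfying (7) and $\epsilon^\star>\epsilon$. Then it accepts a plant satisfying (7) on which no estimator, even a centralized one, achieves (b).

*Proof.* See Appendix 7.3. $\square$

Thus $\epsilon_r(\eta)$ is the smallest threshold that a sound test of radius $r$ can have, and the test $\rho_i(r,r)<1$ attains it for all $\eta$ at once. This is a worst-case statement. Plants below the threshold may still pass.

**Remark 1.** By Propositions 1 and 2, $\epsilon^\star>0$ *if and only if* all subsystems pass for some $r$ and $N$. In that case $r=N=\lfloor1/\epsilon^\star\rfloor$ suffices. Proposition 2, applied to the enlarged disturbance sets, also shows that any $0<\sigma_i<\epsilon^\star-\epsilon_r(\eta)$ can be used in Proposition 1(I) when $N\ge r$. For a given margin, the sets (6) therefore need not shrink as $M$ grows.

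We now compare with [1]. The Luenberger LSEs used there have error matrices $\bar A_{ii}=A_{ii}+L_{ii}C_i$ and $\bar A_{ij}=A_{ij}+\delta_{ij}L_{ij}C_j$ for $j\in\mathcal N_i$, with $\delta_{ij}\in\{0,1\}$. Propositions 1 and 2 of [1] require that $\bar A_{ii}$ be Schur and that

$$
\beta_i=\sum_{j\in\mathcal N_i}\sum_{k\ge0}\|H_i\bar A_{ii}^k\bar A_{ij}H_j^\flat\|_\infty<1,\qquad
\gamma_i=\sum_{k\ge0}\ \max_{g\in\mathbb U_i}|\bar A_{ii}^kg|_i<1,
$$

where $\mathbb U_i=\mathbb D_i\oplus\bigoplus_{j\in\mathcal N_i}\bar A_{ij}\mathbb E_j$. Without disturbances, $\gamma_i\le\beta_i$.

The *auxiliary plant* of $i$ consists of $\Sigma_i$ and its parents, with the state equation of each parent replaced by $x_j^+=d_j$, $d_j\in\mathbb E_j$. It expresses the principle of [1] that the parents' errors are arbitrary signals in their constraint sets.

**Proposition 4.**

**(I)** If there is no measurement noise and $\bar A_{ii}$ is Schur, then

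$$
\lambda_i(1,N)\le\gamma_i+\max_{e\in\mathbb E_i}|\bar A_{ii}^Ne|_i .
$$

Hence $\gamma_i<1$ implies $\lambda_i(1,N)<1$ for large $N$, with no condition on $\beta_i$.

**(II)** One has $\rho_i(1,N)<1$ for some $N$ if and only if there are $\epsilon>0$ and a DSE that keeps $e_i\in\mathbb E_i$ in the auxiliary plant started at rest, with $d_i\in\mathbb D_i\oplus\epsilon\mathbb E_i$.

*Proof.* See Appendix 7.4. $\square$

### 3.1 Synthesis of LSEs by linear programming

Write $\mathbb X_i=\{\xi:Q_i\xi\le q_i\}$. By LP duality and the symmetry of $\mathbb X_i$, the number $\lambda_i$ and an optimal gain are given by the single LP

$$
\min_{\lambda,\,L,\,Y\ge0}\ \lambda\quad\text{subject to}\quad YQ_i=H_i(G_i-LF_i),\qquad Yq_i\le\lambda\mathbf 1. \tag{9}
$$

To compute $\rho_i$, let $f_1,\dots,f_m$ be the rows of $H_i$ and $-H_i$, and let

$$
\mathbb P_i=\Big\{\mu\ge0:\ \sum_\nu\mu_\nu=1,\ \sum_\nu\mu_\nu f_\nu=0\Big\}.
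$$

For fixed $z$, the inner value in (5) is the least $\rho$ such that $\rho+f_\nu c\ge\max_{g\in\mathbb G_i(z)}f_\nu g$ for some $c$ and all $\nu$. Dualizing this LP and maximizing over $z$ gives

$$
\rho_i=\max\Big\{\sum_\nu\mu_\nu f_\nu G_i\xi^\nu:\ \mu\in\mathbb P_i,\ \xi^\nu\in\mathbb X_i,\ F_i\xi^1=\dots=F_i\xi^m\Big\}. \tag{10}
$$

This is one LP for each vertex of $\mathbb P_i$.

**Algorithm 1.** All subsystems use the same mode, linear or general.

*Input:* the $r$-view of $i$ and $N$. *Output:* $\sigma_i$ and an LSE.

1. Compute $\lambda_i$ from (9) in linear mode, or $\rho_i$ from (10) in general mode. If the value is at least one, **stop**.
2. Starting from $\sigma_i=1$, halve $\sigma_i$ until the value for the enlarged sets is below one.
3. Using the enlarged sets, return the gain from (9) in linear mode, or the LSE of Appendix 7.1.2 in general mode.

When all error sets are parallelotopes, the linear mode loses nothing. The size of (9) is polynomial in $N$ and in the size of the view. If each subsystem has at most $\Delta$ parents, a view contains at most $1+\Delta+\dots+\Delta^r$ subsystems, regardless of $M$. The general mode costs more: $\mathbb P_i$ may have exponentially many vertices, and the LSE solves LPs online.

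## 4 Plug-and-play operations

As in [1], changes of the plant take place offline.

### 4.1 Plugging in

A new subsystem $p$ alters the $r$-view of $i$ only if $\ell(p,i)\le r$. These subsystems run Algorithm 1, and the request is refused if one of them stops. Otherwise the sets (6) are updated and all other LSEs are kept. Take $N\ge r$, and use the general mode unless the error sets are parallelotopes. Then Proposition 2 guarantees acceptance whenever the new plant satisfies (7) and has margin above $\epsilon_r(\eta)$.

One might hope to do better by storing certificates from earlier operations. A *protocol of reach $R\ge1$* is a deterministic rule that handles plug-in requests one at a time, starting from the empty plant. Each subsystem has a fixed label and stores its $1$-view and an arbitrary record. For each request, the rule reads and rewrites only what is stored within $R$ links of the new subsystem, links being counted in either direction. The procedure above has reach at most $2r$.

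**Proposition 5.** Let $0\le\epsilon<\epsilon_{4R}(\eta)$. Suppose a protocol of reach $R$ accepts every request that produces a plant satisfying (7) and $\epsilon^\star>\epsilon$. Then some sequence of requests makes it accept a plant on which no estimator achieves (b).

*Proof.* See Appendix 7.3. $\square$

For $\eta=0$ and $0<\epsilon<1$, the reach needed to accept soundly all plants with margin above $\epsilon$ therefore lies between $(1/\epsilon-1)/4$ and $2/\epsilon$.

### 4.2 Unplugging

For $r=1$ no redesign is needed. The children of the removed subsystem replace its signals by zero. This is admissible because their windows contain no state equation of a parent.

For $r>1$, the descendants within $r$ links run Algorithm 1 again, and Proposition 2 applies to the remaining plant. Some check is unavoidable, since a removal can make Problem 1 unsolvable, as in Example 3.

## 5 Examples

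All error sets below are unit cubes, and there is no measurement noise.

**Example 1.** Take $n$ scalar subsystems $x_j^+=0$ and one child with state equation $x^+=\frac1n(x_1,\dots,x_n)$, without outputs or disturbances. The margin is $n/(n+1)$. The child has $\beta=1$ for all gains, while $\lambda(1,1)=1/n$. So the conditions of [1] reject plants with margin arbitrarily close to one, whereas our test of radius one accepts every plant with margin above $1/2$.

**Example 2.** Let a scalar parent $x_1^+=0$ feed, with gain $1/2$, a shift register of length $n$, again without outputs or disturbances. The register has $\gamma=n/2$. Its state lists $n$ past values of $x_1/2$, so $\lambda(1,n)\le1/2$. The gap in Proposition 4(I) is thus unbounded.

**Example 3.** Take $m\ge2$ cells, indexed by $q$ modulo $m$, each made of three scalar subsystems:

$$
x_{q,1}^+=2x_{q,1}+x_{q,3}+x_{q-1,3}+d_{q,1},\qquad
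x_{q,2}^+=x_{q,1}+d_{q,2},\qquad
x_{q,3}^+=x_{q,2}+d_{q,3}.
$$

Only $y_q=x_{q,2}$ is measured, and all disturbances are bounded by $1/30$.

No two subsystems are parents of each other, and the diagonal entries equal to $2$ cannot be changed by a local gain. Every estimator of the form used in [1, 3] therefore has an error matrix with $\operatorname{tr}\bar{\mathbf A}^2=\sum_i\bar A_{ii}^2\ge4m$. A Schur matrix of order $3m$ has $|\operatorname{tr}\bar{\mathbf A}^2|<3m$. Hence none of these estimators converges, even with centrally chosen gains.

Now take $r=3$ and $N=4$, and put $o_q=y_q+y_{q-1}$. Equations contained in the windows give

$$
\begin{aligned}
x_{q,3}(t)&\simeq y_q(t-1),\\
x_{q,2}(t)&\simeq 2y_q(t-1)+o_q(t-3),\\
x_{q,1}(t)&\simeq 8y_q(t-2)+o_q(t-2)+2o_q(t-3)+4o_q(t-4).
\end{aligned}
$$

Here $\simeq$ omits disturbance terms whose coefficients have absolute sums $1$, $6$ and $29$, respectively. The same eliminations in (2) give $\lambda_i(3,4)\le29/30$ for every $i$ and $m$, so linear LSEs solve Problem 1.

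If subsystem $(q,2)$ is removed, the unstable state $x_{q,1}$ affects no output, and the problem becomes unsolvable.

## 6 Conclusions

For linear plants with symmetric polytopic bounds, design from $r$-views succeeds whenever the margin exceeds $\epsilon_r(\eta)$, and no sound test of that radius has a lower threshold. Radius one already improves on the conditions of [1] with the same design data. Larger radii cover every plant with positive margin, at the cost of relayed data and larger local programs. Online reconfiguration and output-feedback control are not treated here.

## 7 Appendix

### 7.1 Proof of Proposition 1

By (10), $\rho_i^\sigma$ is the maximum of a fixed continuous function over compact sets that decrease to the set for $\sigma=0$. Hence $\rho_i^\sigma\to\rho_i$ as $\sigma\downarrow0$. Keeping an optimal $L$ fixed shows likewise that $\lambda_i^\sigma\to\lambda_i$. This gives the numbers $\sigma_i$.

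The set $\mathbb G_i(0)$ is symmetric, and $2|g|_i\le|g-c|_i+|-g-c|_i$ for all $c$. Therefore $\mathbb G_i(0)\subseteq\rho_i\mathbb E_i$. For each row $h$ of $H_i$, LP duality then gives a row vector $\kappa_h$ with

$$
\max_{\xi\in\mathbb X_i}|(hG_i-\kappa_hF_i)\xi|=\max\{hG_i\xi:\xi\in\mathbb X_i,\ F_i\xi=0\}\le\rho_i. \tag{11}
$$

These facts also hold for the enlarged sets. Since $d_{i0}$ does not enter $F_i$,

$$
\mathbb S_i\subseteq\mathbb D_i\oplus\sigma_i\mathbb E_i\subseteq\mathbb G_i^{\sigma_i}(0)\subseteq\mathbb E_i .
$$

We claim that (3) satisfies (b) whenever

$$
|G_i\xi-\Phi_i(F_i\xi)|_i\le1\qquad\text{for all }i\text{ and all }\xi\in\mathbb X_i^{\sigma_i}. \tag{12}
$$

The errors lie in their sets for $t\le0$. Suppose they do so before time $t\ge1$. By (6), $d_j(-1)=e_j(0)\in\mathbb D_j\oplus\sigma_i\mathbb E_j$ whenever $\ell(j,i)<r$. Hence $\xi_i(t)\in\mathbb X_i^{\sigma_i}$, and (4) gives $e_i(t)\in\mathbb E_i$. This proves the claim. The induction also allows $d_j\in\mathbb D_j\oplus(\min_i\sigma_i)\mathbb E_j$, so (12) implies $\epsilon^\star\ge\min_i\sigma_i$.

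From here on in this proof, $N$ denotes the largest memory.

#### 7.1.1 Proof of (II)

Let $\Phi_i(z)=L_iz$, where $L_i$ attains $\lambda_i^{\sigma_i}$. Then (12) holds, and with it (b).

If $d$ and $v$ vanish for $t\ge0$, the disturbance and noise entries of $\xi_i(t)$ vanish for $t\ge N$. By (4) and homogeneity,

$$
\max_i|e_i(t)|_i\le\Big(\max_i\lambda_i^{\sigma_i}\Big)\max_j\max_{k\in1:N}|e_j(t-k)|_j,\qquad t\ge N. \tag{13}
$$

The largest error over $N$ consecutive instants thus contracts by a fixed factor every $N$ steps. This proves (a) with an exponential rate.

If $H_i$ is square, stack the rows $\kappa_h$ of (11) into a matrix $K$. The gain $L=H_i^{-1}K$ gives $\lambda_i\le\rho_i$, hence equality.

#### 7.1.2 Proof of (I)

Each LSE runs two recursions and selects its output from them. The selected output is not fed back.

The first recursion is (3), with $\Phi_i(z)$ the least-norm minimizer $c$ in (5) for the enlarged sets. Put $\Phi_i(z)=0$ if $z\notin F_i\mathbb X_i^{\sigma_i}$. Then (12) holds, so $\tilde x_i$ satisfies (b).

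The second recursion estimates $H_ix_i$ row by row and provides convergence. Put $\bar\rho_i=\rho_i^{\sigma_i}$, and take $\kappa_h$ from (11) for the enlarged sets. By LP duality, every row vector $u$ can be written as $u=\alpha H_j$ with $\|\alpha\|_1=\max_{e\in\mathbb E_j}ue$. Since $\mathbb X_i^{\sigma_i}$ is a product of symmetric sets, we obtain

$$
(hG_i-\kappa_hF_i)\xi=\sum_{(j,k)\in\mathcal K_i}\alpha^h_{jk}H_je_{jk}+\omega_h(\xi),\qquad
\sum_{(j,k)}\|\alpha^h_{jk}\|_1+\max_{\mathbb X_i^{\sigma_i}}|\omega_h|\le\bar\rho_i, \tag{14}
$$

where the linear form $\omega_h$ involves only disturbance and noise entries.

The identity in (14) holds for every vector $\xi$. Apply it to $\xi_i(t)$ with each error $e_j(t-k)$ replaced by the state $x_j(t-k)$. Then $G_i\xi=x_i(t)-b_i(t-1)$. Moreover, $F_i\xi$ is the available vector $\hat z_i(t)$ with entries $y_j(t-k)$ and $b_j(t-k-1)$. Thus

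$$
hx_i(t)=hb_i(t-1)+\kappa_h\hat z_i(t)+\sum_{(j,k)}\alpha^h_{jk}H_jx_j(t-k)+\omega_h(\xi_i(t)).
$$

Set $\zeta_i(t)=H_i\tilde x_i(t)$ for $t\le0$. For $t\ge1$, define its entries by

$$
\zeta_{i,h}(t)=hb_i(t-1)+\kappa_h\hat z_i(t)+\sum_{(j,k)}\alpha^h_{jk}\zeta_j(t-k).
$$

The vectors $\zeta_j$ are transmitted together with the $\tilde x_j$. The difference $\phi_i=H_ix_i-\zeta_i$ obeys

$$
\phi_{i,h}(t)=\sum_{(j,k)}\alpha^h_{jk}\phi_j(t-k)+\omega_h(\xi_i(t)).
$$

Under the hypotheses of (b), induction and (14) give $\|\phi_i(t)\|_\infty\le\bar\rho_i$ for $t\ge1$. Under those of (a), the argument of (13) gives $\phi_i(t)\to0$.

The LSE outputs $H_i^\flat\zeta_i(t)$ if

$$
\|(I-H_iH_i^\flat)\zeta_i(t)\|_\infty\le1-\bar\rho_i, \tag{15}
$$

and $\tilde x_i(t)$ otherwise. At $t=0$ the two coincide. If (15) holds at $t\ge1$ under the hypotheses of (b), then

$$
|x_i-H_i^\flat\zeta_i|_i\le\|\phi_i\|_\infty+1-\bar\rho_i\le1 .
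$$

So the output satisfies (b).

Under the hypotheses of (a), $(I-H_iH_i^\flat)\zeta_i=-(I-H_iH_i^\flat)\phi_i\to0$. Hence (15) holds from some time on, and the output error $H_i^\flat\phi_i$ tends to zero. $\square$

### 7.2 Proof of Proposition 2

We first record what any successful estimator implies about trajectories that it cannot distinguish.

**Lemma 1.** Fix $i$, $t\ge1$ and sets $\mathbb D_j'\ni0$. Suppose some DSE achieves $e_i(t)\in\mathbb E_i$ for the plant started at rest, whenever $d_j\in\mathbb D'_j$ and $v_j\in\mathbb V_j$. Let $\mathcal C=\{(j,s):1\le s\le t-\tau_{ji}\}$, and fix vectors $c_j(s)$ and $o_j(s)$. Consider all arrays $p$ that satisfy $p_l(0)=0$ and

$$
p_j(s)-\sum_lA_{jl}p_l(s-1)-c_j(s)\in\mathbb D_j',\qquad (j,s)\in\mathcal C\cup\{(i,t)\}, \tag{16}
$$

$$
o_j(s)-C_jp_j(s)\in\mathbb V_j,\qquad (j,s)\in\mathcal C. \tag{17}
$$

Then their end points $p_i(t)$ lie in a single translate of $\mathbb E_i$.

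*Proof.* Every pair $(l,s-1)$ in (16) lies in $\mathcal C$ or has $s=1$. We can therefore define $\bar p$ on the same indices by $\bar p_l(0)=0$ and $\bar p_j(s)=\sum_lA_{jl}\bar p_l(s-1)+c_j(s)$.

Given $p$, start the plant at rest. Take the left side of (16) as $d_j(s-1)$ and the left side of (17) as $v_j(s)$. Set all other disturbances and noises to zero. Then $x=p-\bar p$ on $\mathcal C\cup\{(i,t)\}$. The outputs are zero at time $0$ and equal $o_j(s)-C_j\bar p_j(s)$ on $\mathcal C$.

These outputs do not depend on $p$, so neither does $\tilde x_i(t)$. Hence $p_i(t)\in\bar p_i(t)+\tilde x_i(t)+\mathbb E_i$ for all $p$. $\square$

Write $\epsilon_r=\epsilon_r(\eta)$, $a=1-\eta$ and $\Gamma_r=\sum_{k=0}^ra^k$. From (8),

$$
\epsilon_r=a^{r+1}/\Gamma_r=1/\Gamma_r-\eta. \tag{18}
$$

Define the cutoff $\chi_s=\Gamma_r^{-1}\sum_{k=0}^{s-1}a^k$ for $s\in0:r+1$. It increases from $\chi_0=0$ to $\chi_{r+1}=1$. Since $\eta(1-\chi_{s-1})=(a^{s-1}-a^{r+1})/\Gamma_r$, we have

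$$
\chi_s-\chi_{s-1}=\epsilon_r+\eta(1-\chi_{s-1}).
$$

By (7) and convexity, it follows that

$$
\chi_{s-1}\mathbb D_j\oplus(\chi_s-\chi_{s-1})\mathbb E_j\subseteq\mathbb D_j\oplus\epsilon_r\mathbb E_j,\qquad s\in1:r+1. \tag{19}
$$

Fix $\epsilon\in(\epsilon_r,\epsilon^\star)$. Lemma 1 applies with $\mathbb D'_j=\mathbb D_j\oplus\epsilon\mathbb E_j$ and $t=r+1$. For $(j,s)\in\mathcal C$, put $k=r+1-s$. Then $\tau_{ji}\le k\le r\le N$, so $(j,k)\in\mathcal K_i$. If $s\ge2$, then $k<r$, so $(j,k)\in\mathcal K_i^\circ$.

Fix $z\in F_i\mathbb X_i$. On $\mathcal C$, set

$$
o_j(s)=\chi_sz^y_{jk},\qquad c_j(1)=0,\qquad c_j(s)=\chi_{s-1}z^x_{jk}\quad(s\ge2),
$$

and put $c_i(t)=0$. These vectors depend on $z$ only.

Let $\theta=1-\chi_r+\epsilon-\epsilon_r>0$. For any $\xi\in\mathbb X_i$ with $F_i\xi=z$ and any $e\in\mathbb E_i$, define

$$
p_j(s)=\chi_se_{jk}\quad\text{on }\mathcal C,\qquad p_i(t)=\chi_rG_i\xi+\theta e.
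$$

By (2), the left side of (17) is $\chi_sv_{jk}\in\mathbb V_j$. The left side of (16) equals

$$
\begin{cases}
\chi_1e_{jr}, & s=1,\\
\chi_{s-1}d_{jk}+(\chi_s-\chi_{s-1})e_{jk}, & 2\le s\le r,\\
\chi_rd_{i0}+(1-\chi_r)e+(\epsilon-\epsilon_r)e, & (j,s)=(i,t).
\end{cases}
$$

In each case it lies in $\mathbb D'_j$ by (19). Lemma 1 therefore provides a vector $c$, depending only on $z$, such that

$$
|\chi_rg+\theta e-c|_i\le1\qquad\text{for all }g\in\mathbb G_i(z),\ e\in\mathbb E_i.
$$

Maximizing over $e$ gives $|\chi_rg-c|_i\le1-\theta$. Since $0<\chi_r\le1$,

$$
\Big|g-\frac c{\chi_r}\Big|_i\le1-\frac{\epsilon-\epsilon_r}{\chi_r}\le1-(\epsilon-\epsilon_r).
$$

This holds for every $z$. Letting $\epsilon\uparrow\epsilon^\star$ completes the proof. $\square$

### 7.3 Proofs of Propositions 3 and 5

For $\delta>0$, consider the ring of scalar subsystems

$$
x_j^+=ax_{j-1}+d_j,\qquad a=1-\eta,\qquad|d_j|\le\eta+\delta,
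$$

with indices modulo $M$, $C_j=0$, $\mathbb V_j=\{0\}$ and $\mathbb E_j=[-1,1]$. It satisfies (7).

From rest, the two constant disturbances $\pm(\eta+\delta)$ give zero outputs and the states $\pm(\eta+\delta)\sum_{k<t}a^k$. Their modulus eventually exceeds one. Hence no estimator achieves (b) on the ring.

Deleting some links or subsystems leaves a union of chains. Suppose the longest has $m+1$ subsystems, and enlarge the disturbance bound by $\epsilon'$. The reachable sets are symmetric intervals, and the largest half-width is $(\eta+\delta+\epsilon')\Gamma_m$. As the outputs are zero, the zero estimate is optimal. By (18), the margin is

$$
\epsilon_m(\eta)-\delta \tag{20}
$$

whenever this number is nonnegative. Note that $\epsilon_m(\eta)$ decreases with $m$.

*Proposition 3.* Take $M\ge r+2$ and $0<\delta<\epsilon_r(\eta)-\epsilon$. Given $i$, delete all links except those on the path $i-r\to\dots\to i$. By (20), the resulting plant has margin above $\epsilon$, so subsystem $i$ passes in it. Its $r$-view, the labels and $M$ are the same as in the ring. Hence every subsystem passes in the ring, and the ring is accepted. $\square$

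*Proposition 5.* Take $M=4R+2$ and $0<\delta<\epsilon_{4R}(\eta)-\epsilon$. Let $p=2R+1$ and $q=4R+2$. First plug in all the other subsystems. By (20), all these requests are accepted.

At this point a request for either $p$ or $q$ would be accepted, since it creates a chain of $4R+1$ subsystems. The subsystems within $R$ links of $p$ and those within $R$ links of $q$ form disjoint sets. Plugging in $p$ therefore changes nothing that the protocol reads when it handles $q$. So it accepts $p$ and then $q$, which closes the ring. $\square$

### 7.4 Proof of Proposition 4

**(I)** Write $\equiv$ for equality of linear functions of $\xi$ up to a linear function of $F_i\xi$. Without noise the entries $v_{jk}$ can be omitted, so $C_je_{jk}\equiv0$. Put $e_{i0}=G_i\xi$. By (2),

$$
e_{ik}\equiv\bar A_{ii}e_{i,k+1}+g_k,\qquad g_k=\sum_{j\in\mathcal N_i}\bar A_{ij}e_{j,k+1}+d_{ik},\qquad k\in0:N-1 .
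$$

Iterating, we find a matrix $L$ with

$$
(G_i-LF_i)\xi=\bar A_{ii}^Ne_{iN}+\sum_{k=0}^{N-1}\bar A_{ii}^kg_k .
$$

On $\mathbb X_i$ we have $e_{iN}\in\mathbb E_i$ and $g_k\in\mathbb U_i$, and the bound follows. This gain does not use the output of a parent $j$ with $\delta_{ij}=0$.

**(II)** Suppose $\rho_i(1,N)<1$. In the auxiliary plant, estimate each parent by zero, so that its error lies in $\mathbb E_j$. At $i$, use the first recursion of Appendix 7.1.2. The induction following (12) gives $e_i\in\mathbb E_i$ with $\epsilon=\sigma_i$.

Conversely, suppose such a DSE exists, and choose $N$ with $1/(N+1)<\epsilon$. Apply Lemma 1 to the auxiliary plant, with $t=N+1$, $\mathbb D'_i=\mathbb D_i\oplus\epsilon\mathbb E_i$ and $\mathbb D_j'=\mathbb E_j$ for the parents. The substitution $k=N+1-s$ identifies $\mathcal C$ with the window of radius one and memory $N$.

Repeat the construction of Appendix 7.2 with $\eta=0$ and $\chi_s=s/(N+1)$, but take $c_j(s)=0$ for the parents. For a parent, (16) reads $\chi_se_{jk}\in\mathbb E_j$, which holds. The verification of (17), and of (16) for $j=i$, is unchanged. We obtain

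$$
\rho_i(1,N)\le1-\Big(\epsilon-\frac1{N+1}\Big)<1 .\qquad\square
$$
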